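# A Matrix Lorden Inequality for the Stop Condition of Kalman-based Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman-based stochastic gradient descent (kSGD) stops reading data once the trace of its estimated covariance falls below a tolerance. This stop condition is known to control the error. In this work, we ask how many observations it consumes. We prove that the expected number exceeds an unavoidable minimum, $k_*$, by an explicit amount that is bounded uniformly in the tolerance and in the conditioning of the problem. The bound depends only on an effective dimension, $d_*$, and on fourth moments of the whitened covariates. Fourth moments are necessary, and no small-ball, concentration or sample size condition is imposed. The result is a matrix analogue of Lorden's renewal inequality, and its leading constant is attained both by the coupon collector and by covariates with independent components. For the latter, under eight moments, we show that the expected stop time is $k_*+d_*+\mathcal O(\log(2+d_*))$. The same argument gives a sub-Gaussian tail bound, and hence an analogue of the inverse Wishart formula for every design with four moments.

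## 1. Introduction

A method that fits a regression model to a stream has to decide when to stop reading it. For linear regression with covariates $X_1,X_2,\ldots\in\mathbb R^n$, Patel [14] proposed kSGD, which maintains the estimated covariance

$$M_k=\Big(M_0^{-1}+\gamma^{-2}\sum_{j=1}^kX_jX_j^T\Big)^{-1}\tag{1.1}$$

and stops at the first time, $\tau$, at which $\operatorname{tr}M_k\le\epsilon$. Patel showed that $M_k\to0$, so that $\tau$ is finite, and that $M_k$ controls the error of the iterate. Patel also showed that the asymptotic rate of kSGD is insensitive to the conditioning of the Hessian $Q_*=\mathbb E[XX^T]$. This leaves open whether the stop condition is itself insensitive to conditioning.

To make the question precise, let $k_*$ be the time at which kSGD would stop if every $X_jX_j^T$ were equal to $Q_*$. No stopping rule reaches the tolerance with fewer than $k_*$ observations on average. We ask whether $\mathbb E[\tau]-k_*$ is bounded uniformly in $\epsilon$ and $Q_*$. Two bodies of work bear on this question: (1) renewal theory, and (2) the lower tail of sample covariance matrices.

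Renewal theory settles the case $n=1$. There, $\tau$ is the passage time of a positive random walk, and Lorden's inequality [9] bounds $\mathbb E[\tau]-k_*$ by the kurtosis of $X$ at every tolerance. For $n>1$, sequential regression [1] and nonlinear renewal theory [2, 8] describe such stop times as the tolerance tends to zero, with the dimension and the distribution held fixed. These results are asymptotic. They do not cover the regime in which the stop time is dominated by the wait for poorly sampled directions.

The theory of sample covariance matrices is nonasymptotic, and bounds the smallest eigenvalue under four moments [6, 12, 16, 17, 18]. However, the smallest eigenvalue of a whitened sum of $k$ terms typically falls short of $k$ by order $\sqrt k$. This route therefore gives an excess of order $\sqrt{k_*}$, which diverges as $\epsilon\to0$. Finer estimates of the trace of the inverse are available at a fixed sample size, under a small-ball condition [11] or under concentration of quadratic forms [5, 10]. Categorical covariates, which appear in the experiments of [14], violate the small-ball condition.

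In this paper, we answer the question for every design with four moments. We track two numbers: how many ideal observations are still missing, and how many directions are still unresolved. We show that any shortfall in the progress of the first is paid for by progress in the second. The consequences are as follows.

1. We prove that, for every tolerance, initialization and tuning parameter,
$$k_*\le\mathbb E[\tau]\le k_*+\sum_{r=1}^{\lceil d_*\rceil}\Big(1+\frac2r\Big)\kappa_r+16\kappa_1.\tag{1.2}$$
Here $d_*<n$ is the effective dimension, and $\kappa_1\ge\kappa_2\ge\cdots$ are kurtosis coefficients that are invariant under invertible linear maps of $X$.
2. We prove a corresponding tail bound. At a fixed sample size $k$, it shows that randomness of the design costs about $\sum_{r\le n}\kappa_r\le\kappa_1n$ observations plus a dimension-free fluctuation. Eigenvalue bounds charge order $\sqrt{\kappa_1nk}$.
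3. For covariates with independent components and eight moments, we prove the two-sided estimate $\mathbb E[\tau]=k_*+d_*+\mathcal O(\log(2+d_*))$, uniformly in all other parameters.
4. We show that the leading constant in (1.2) cannot be improved, that fourth moments are necessary, and that no such inequality holds for a sample size fixed in advance.

In §2, we state our assumptions and define the coefficients $\kappa_r$. In §3, we define $k_*$ and $d_*$ and prove the lower bound. In §4, we prove the main results. In §5, we compare them with earlier bounds. In §6, we give the examples showing sharpness. In §7, we conclude.

## 2. The Linear Regression Problem & Its Kurtosis Profile

We use the model of [14].

**Assumption 1.** The pairs $(X,Y),(X_1,Y_1),\ldots\in\mathbb R^n\times\mathbb R$ are independent and identically distributed, with $Y_i=X_i^T\beta^*+\eta_i$. The errors $\eta_i$ have mean zero and variance $\sigma^2$, and are independent of the covariates.

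**Assumption 2.** $Q_*=\mathbb E[XX^T]$ is finite and positive definite.

**Assumption 3.** $\mathbb E\|X\|^4<\infty$.

Assumptions 1–3 are in force unless stated otherwise. The responses play no role in the stop time, and are needed only to interpret it.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. A *density matrix* is a positive semidefinite matrix with trace one.

Let $Z=Q_*^{-1/2}X$ be the whitened covariate, so that $\mathbb E[ZZ^T]=I$. For real $r>0$, define

$$K(r)=\sup\Big\{\mathbb E\big[(v^TZ)^2\,Z^TCZ\big]:\ \|v\|=1,\ 0\preceq C\preceq I,\ \operatorname{tr}C\le r\Big\},\qquad\kappa_r=\frac{K(r)}r.$$

We call $(\kappa_r)$ the *kurtosis profile*. It measures how strongly the energy of $Z$ in one direction can be correlated with its average energy in $r$ directions. Its endpoints are two familiar parameters,

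$$\kappa=\sup_{\|v\|=1}\mathbb E[(v^TZ)^4]\qquad\text{and}\qquad L=\big\|\mathbb E[\|Z\|^2ZZ^T]\big\|.$$

**Lemma 2.1.** *$K(r)$ is non-decreasing and $\kappa_r$ is non-increasing in $r$. Moreover, $\kappa_r=\kappa$ for $r\le1$, and $K(r)\le\min\{\kappa r,L\}$. If $\rho$ is a density matrix, $0\preceq C\preceq I$ and $\operatorname{tr}C\le r$, then*

$$\mathbb E\big[(Z^T\rho Z)(Z^TCZ)\big]\le K(r).\tag{2.1}$$

*In particular, $\mathbb E[(Z^T\rho Z)^2]\le\kappa$.*

*Proof.* The feasible set grows with $r$. If $C$ is feasible for $r'>r$, then $(r/r')C$ is feasible for $r$. This gives both monotonicity claims. Diagonalizing $C$ and using Cauchy–Schwarz gives $K(r)\le\kappa r$, and the choice $C=rvv^T$ gives equality for $r\le1$. The bound $K(r)\le L$ follows from $C\preceq I$. Diagonalizing $\rho$ gives (2.1). ∎

**Remark 1.** Replacing $X$ by $GX$, with $G$ invertible, changes $Z$ by an orthogonal map. Hence the profile carries no information about the conditioning of $Q_*$. Also, $L$ is at most the largest leverage, $\operatorname{ess\,sup}X^TQ_*^{-1}X$.

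## 3. An Optimal Sample Size & kSGD's Stop Condition

Fix $\beta_0\in\mathbb R^n$, $M_0\succ0$ and a tuning parameter $\gamma^2>0$. The kSGD iterates are

$$\beta_k=\beta_{k-1}+\frac{M_{k-1}X_k}{\gamma^2+X_k^TM_{k-1}X_k}\,(Y_k-X_k^T\beta_{k-1}),$$

with $M_k$ as in (1.1). Fix a weight matrix $W\succeq0$ and a tolerance $0<\epsilon<\operatorname{tr}(WM_0)$, and let

$$\tau=\inf\{k\ge0:\operatorname{tr}(WM_k)\le\epsilon\}.$$

Algorithm 1 of [14] is the case $W=M_0=I$. Let $\mathcal F_k=\sigma(X_1,\ldots,X_k)$. For $M_0=I$, it is shown in [14, §4.1] that

$$\mathbb E\big[(\beta_k-\beta^*)(\beta_k-\beta^*)^T\mid\mathcal F_k\big]\preceq\|\beta_0-\beta^*\|^2M_k^2+\frac{\sigma^2}{\gamma^2}M_k.\tag{3.1}$$

Because $\tau$ depends only on the covariates, that algorithm returns an estimate with mean squared error at most $\|\beta_0-\beta^*\|^2\epsilon^2+\sigma^2\epsilon/\gamma^2$.

To obtain a benchmark for $\tau$, replace each $X_jX_j^T$ by its mean and set $\bar M(t)=(M_0^{-1}+t\gamma^{-2}Q_*)^{-1}$. Define the *ideal sample size* $k_*>0$ and the *effective dimension* $d_*\in(0,n)$ by

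$$\operatorname{tr}\big(W\bar M(k_*)\big)=\epsilon,\qquad d_*=\operatorname{tr}\Big[Q_*\Big(Q_*+\frac{\gamma^2}{k_*}M_0^{-1}\Big)^{-1}\Big].$$

Note that $k_*<\gamma^2\operatorname{tr}(WQ_*^{-1})/\epsilon$. The following is a sequential form of the Opper–Vivarelli lower bound [13].

**Proposition 3.1.** *If $T$ is a finite stopping time of the data with $\mathbb E[\operatorname{tr}(WM_T)]\le\epsilon$, then $\mathbb E[T]\ge k_*$. In particular, $\mathbb E[\tau]\ge k_*$.*

*Proof.* We may assume $\mathbb E[T]<\infty$. By Wald's identity, $\mathbb E[M_T^{-1}]=\bar M(\mathbb E[T])^{-1}$. The map $S\mapsto\operatorname{tr}(WS^{-1})$ is convex on positive definite matrices, so Jensen's inequality gives $\operatorname{tr}(W\bar M(\mathbb E[T]))\le\epsilon$. ∎

**Remark 2.** Suppose that $\beta^*\sim N(\beta_0,M_0)$, the errors are Gaussian, and $\gamma^2=\sigma^2$. Then $M_T$ is the posterior covariance at any finite stopping time $T$. Hence every sequential procedure whose Bayes risk, in the quadratic loss defined by $W$, is at most $\epsilon$ needs $k_*$ observations on average. This holds even if the procedure knows the law of $X$. The stopped kSGD estimate has Bayes risk at most $\epsilon$, so $\mathbb E[\tau]-k_*$ bounds its regret against all such procedures.

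The benchmark raises three questions.

1. Is $\mathbb E[\tau]-k_*$ bounded uniformly in $\epsilon$ and $Q_*$? In §4.2, we show that it is (Theorem 4.6).
2. How unlikely is a long run? In §4.3, we prove a sub-Gaussian bound (Theorem 4.8).
3. Can the excess be identified, and not only bounded? In §4.4, we identify it for independent components (Theorem 4.11).

## 4. Analysis

We work in whitened coordinates. Let $Z_j=Q_*^{-1/2}X_j$ and

$$B=\frac{\gamma^2}\epsilon Q_*^{-1/2}WQ_*^{-1/2},\qquad A_0=\gamma^2Q_*^{-1/2}M_0^{-1}Q_*^{-1/2},\qquad H_k=\sum_{j=1}^kZ_jZ_j^T.$$

With $A_k=A_0+H_k$, we have $\operatorname{tr}(WM_k)/\epsilon=\operatorname{tr}(BA_k^{-1})$. For $A\succ0$, define

$$\omega(A)=\min\{x\ge0:\operatorname{tr}[B(A+xI)^{-1}]\le1\},\qquad d(A)=\sum_{i=1}^n\frac{\omega(A)}{\lambda_i(A)+\omega(A)}.$$

Thus $\omega(A)$ is the number of ideal observations still missing, and $d(A)$ counts the directions in which those observations would dominate $A$. Both are non-increasing in the semidefinite order. Moreover,

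$$\omega(A_0)=k_*,\qquad d(A_0)=d_*,\qquad\tau=\inf\{k:\omega(A_k)=0\}.$$

We write $\tau(A)=\inf\{k:\omega(A+H_k)=0\}$ for the stop time from a general state.

When a state $A$ with $\omega=\omega(A)>0$ is fixed, we write $d=d(A)$ and

$$R=(A+\omega I)^{-1},\qquad P=\omega R,\qquad N=\frac{RB^{1/2}}{\|RB^{1/2}\|_F},\qquad\rho=NN^T.$$

Then $\operatorname{tr}(BR)=1$, $0\prec P\prec I$, $\operatorname{tr}P=d$, and $\rho$ is a density matrix.

**Remark 3.** For $B\propto I$, the quantity $-\omega$ is the lower barrier of Batson, Spielman and Srivastava [4], which Srivastava and Vershynin [16] and Yaskov [18] applied to random matrices. In that case $\operatorname{tr}R$ is constant along the path, and a loss of order $\kappa n$ is implicit in the method. The stop condition of kSGD has $B\propto Q_*^{-1}$, for which the barrier controls $\operatorname{tr}R$ only up to the condition number. The second coordinate, $d$, removes this dependence. The idea of exchanging observations one at a time for a multiple of the population covariance also appears in Cheng and Montanari [5].

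### 4.1. Progress from One Observation

The main result of this section, Lemma 4.4, states that one observation decreases $\omega$ and $d$, on average, by about $\omega/s$ and $d/s$ for a common denominator $s$. We begin with two deterministic calculations. For $H\succeq0$, put

$$p(H)=\operatorname{tr}(\rho H),\qquad U(H)=(H-p(H)I)N,\qquad b(H)=\langle U(H),RU(H)\rangle.$$

Note that $U$ is linear in $H$ and that $\langle U(H),N\rangle=0$.

**Lemma 4.1.** *Let $H\succeq0$, $p=p(H)>0$ and $b=b(H)$. Let $\theta\in[0,\omega]$ and $\phi=1-\theta\|R\|>0$. If $\theta(p+b/\phi)\le p^2$, then $\omega(A+H)\le\omega-\theta$.*

*Proof.* Let $S=A+H+(\omega-\theta)I\succ0$. It suffices to prove

$$\langle F,B^{1/2}\rangle^2\le\langle F,SF\rangle\quad\text{for all }F\in\mathbb R^{n\times n},\tag{4.1}$$

because the choice $F=S^{-1}B^{1/2}$ then gives $\operatorname{tr}(BS^{-1})\le1$.

Fix $F$, and set $\tilde F=F-\langle F,B^{1/2}\rangle RB^{1/2}$. Since $\operatorname{tr}(BR)=1$,

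$$G:=\langle\tilde F,R^{-1}\tilde F\rangle=\langle F,R^{-1}F\rangle-\langle F,B^{1/2}\rangle^2.$$

So (4.1) is the inequality $\theta\|F\|_F^2\le G+\langle F,HF\rangle$.

Let $x=\langle F,N\rangle$. The matrices $F$ and $\tilde F$ differ by a multiple of $N$, so they have the same component orthogonal to $N$. Therefore

$$\theta(\|F\|_F^2-x^2)\le\theta\|\tilde F\|_F^2\le\theta\|R\|G=(1-\phi)G.\tag{4.2}$$

Since $U=U(H)$ is orthogonal to $N$, we also have $xp=\langle F,HN\rangle-\langle\tilde F,U\rangle$. Applying Cauchy–Schwarz to each term and then to the sum,

$$x^2p^2\le\Big(\sqrt{p\langle F,HF\rangle}+\sqrt{bG}\Big)^2\le\Big(p+\frac b\phi\Big)\big(\langle F,HF\rangle+\phi G\big).$$

By hypothesis, $\theta x^2\le\langle F,HF\rangle+\phi G$. Adding (4.2) completes the proof. ∎

**Lemma 4.2.** *Let $C=P-P\rho-\rho P+\operatorname{tr}(P\rho)\rho$. Then $C\succeq0$, $C+\rho\preceq I$ and $\operatorname{tr}C\le d$. For every $z\in\mathbb R^n$,*

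$$\omega\,b(zz^T)=(z^T\rho z)(z^TCz)\tag{4.3}$$

*and*

$$\frac{\omega-\omega(A+zz^T)}\omega\ge\frac{z^T\rho z}{\omega+z^T(C+\rho)z}.\tag{4.4}$$

*Proof.* Let $p=z^T\rho z$ and $b=b(zz^T)$. Expanding $\omega b=\operatorname{tr}[\rho(zz^T-pI)P(zz^T-pI)]$ gives (4.3). Since $0\preceq P\preceq I$,

$$0\le\omega b\le\|U(zz^T)\|_F^2=p\|z\|^2-p^2.$$

Thus $0\le z^TCz\le\|z\|^2-z^T\rho z$ on the dense set where $p>0$, and hence everywhere. Also, $\operatorname{tr}C=d-\operatorname{tr}(P\rho)\le d$.

Inequality (4.4) is trivial if $p=0$. Otherwise, let $q=z^TCz$ and $\theta=\omega p/(\omega+q+p)$. Then $\phi\ge1-\theta/\omega=(\omega+q)/(\omega+q+p)$, and so

$$p+\frac b\phi\le\frac{p+b}\phi=\frac{p(\omega+q)}{\omega\phi}\le\frac{p(\omega+q+p)}\omega=\frac{p^2}\theta.$$

Lemma 4.1 now gives (4.4). ∎

To treat means and tails together, call a random variable $\xi$ a *unit step* if

$$\xi\ge0,\qquad\mathbb E[\xi]\ge1,\qquad\mathbb E[\xi^2]\le4\kappa.$$

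A convex combination of unit steps is a unit step.

**Lemma 4.3.** *Let $\rho'$ be a density matrix, $0\preceq C'\preceq I$, $\operatorname{tr}C'\le r$ and $\omega>0$. There is a unit step $\xi$, which is a function of $Z$, such that*

$$\frac{Z^T\rho'Z}{\omega+Z^TC'Z}\ge\frac\xi{\omega+K(r)}.$$

*Proof.* Let $p=Z^T\rho'Z$, $x=(\omega+Z^TC'Z)/(\omega+K(r))$ and $\xi=p(2-x)_+$. The inequality holds because $1/x\ge(2-x)_+$. We have $\mathbb E[p]=1$, and $\mathbb E[px]\le1$ by (2.1). Hence $\mathbb E[\xi]\ge1$. Finally, $\xi\le2p$ and $\mathbb E[p^2]\le\kappa$. ∎

**Lemma 4.4.** *Let $\omega'$ and $d'$ be the values of $\omega$ and $d$ at $A'=A+ZZ^T$. Let $s=\omega+K(d+1)$ and $h(d)=\max\{d-1,d/2\}$. There are unit steps $\xi_1,\xi_2$ such that*

$$\omega-\omega'\ge\frac\omega s\,\xi_1\qquad\text{and}\qquad d-d'\ge\frac{h(d)}s\,\xi_2.$$

*Proof.* Let $a=(\omega-\omega')/\omega\in[0,1]$. By (4.4) and Lemma 4.3 with $r=d+1$, we have $a\ge\xi_1/s$ for a unit step $\xi_1$. This is the first claim.

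For the second, the Sherman–Morrison formula gives

$$\tilde P:=\omega(A'+\omega I)^{-1}=P-\frac{PZZ^TP}{\omega+Z^TPZ},\qquad J:=\operatorname{tr}(P-\tilde P)=\frac{Z^TP^2Z}{\omega+Z^TPZ}\le1.\tag{4.5}$$

Let $w=\operatorname{tr}P^2>0$ and $u=d-w\ge0$. Lemma 4.3 with $\rho'=P^2/w$ gives $J\ge w\xi_3/s$ for a unit step $\xi_3$.

For $\lambda>0$, the function $x\mapsto x/(\lambda+x)$ is concave on $[0,\infty)$. Bounding it by its tangent at $\omega$ and summing over the eigenvalues of $A'$ gives

$$d'\le\operatorname{tr}\tilde P-a\operatorname{tr}(\tilde P-\tilde P^2).$$

Since $0\preceq\tilde P\preceq P\preceq I$, we have $\operatorname{tr}\tilde P^2\le w$, and therefore $\operatorname{tr}(\tilde P-\tilde P^2)\ge(u-J)_+$. Hence

$$d-d'\ge J+a(u-J)_+.$$

Because $J\le1$, the right side is at least $J+a(u-1)_+$. Because $a\le1$, it is also at least $\max\{J,au\}$. Consequently,

$$d-d'\ge\frac{w\xi_3+(u-1)_+\xi_1}s\qquad\text{and}\qquad d-d'\ge\frac{w\xi_3+u\xi_1}{2s}.$$

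Now $w+(u-1)_+\ge d-1$ and $w+u=d$. Use the first bound if $d\ge2$ and the second otherwise, and let $\xi_2$ be the corresponding convex combination of $\xi_1$ and $\xi_3$. ∎

### 4.2. Insensitivity of the Stop Time to Conditioning

The main result of this section, Theorem 4.6, bounds $\mathbb E[\tau]-k_*$ by $\Lambda(d_*)$, where

$$\Lambda(x)=16\kappa+\sum_{r=1}^{\lceil x\rceil}\Big(1+\frac2r\Big)\kappa_r.$$

The proof has two phases. While $d\ge1/2$, a potential built from Lemma 4.4 falls by a unit step at every observation. Once $d<1/2$, the problem is close enough to a scalar one for Lorden's inequality to apply. We treat the second phase first.

**Lemma 4.5.** *Suppose that $\omega=\omega(A)>0$ and $d(A)<1/2$.*

1. *There is a non-negative adapted process $\tilde V_k$ with $\tilde V_0=2(\omega+2\kappa)$ such that, on $\{k<\tau(A)\}$, we have $\tilde V_k>\omega+2\kappa$ and the decrement $\tilde V_k-\tilde V_{k+1}$ dominates a unit step conditionally on $\mathcal F_k$.*
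2. *$\mathbb E[\tau(A)]\le\omega+8\kappa$.*

*Proof.* Since $\omega\|R\|\le d<1/2$, the matrix $\tilde A=A-\omega I$ is positive definite. Let $\tilde\omega_k=\omega(\tilde A+H_k)$. From the definitions,

$$\tilde\omega_0=2\omega,\qquad d(\tilde A)=2d<1,\qquad\omega(A+H_k)=(\tilde\omega_k-\omega)_+.$$

On $\{k<\tau(A)\}$, we therefore have $\tilde\omega_k>\omega$ and $d(\tilde A+H_k)<1$. Lemma 4.4 and $K(2)\le2\kappa$ give

$$\tilde\omega_k-\tilde\omega_{k+1}\ge\frac\omega{\omega+2\kappa}\,\xi$$

for a conditional unit step $\xi$. So $\tilde V_k=(1+2\kappa/\omega)\tilde\omega_k$ has the properties in the first claim. Optional stopping yields the preliminary bound

$$\mathbb E[\tau(A)]\le2\omega(A)+4\kappa\qquad\text{whenever }d(A)<1/2.\tag{4.6}$$

This proves the second claim if $\omega\le4\kappa$.

Now suppose $\omega>4\kappa$. Keep $R$, $N$ and $\rho$ fixed at their values for $A$, and let

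$$T=\inf\Big\{k:\sum_{j=1}^kZ_j^T\rho Z_j>\omega\Big\}.$$

By Lorden's inequality (Lemma A.1), $\mathbb E[T]\le\omega+\kappa$. The matrices $U(Z_jZ_j^T)$ are independent and identically distributed, with mean $U(I)=0$. By Wald's second identity, (4.3) and (2.1),

$$\mathbb E[b(H_T)]=\mathbb E[T]\,\mathbb E[b(ZZ^T)]\le(\omega+\kappa)\frac{K(1/2)}\omega\le\frac58\kappa.$$

Write $p=p(H_T)>\omega$ and $b=b(H_T)$, and let $\theta=(\omega-2b)_+$. Then $\phi\ge1-\omega\|R\|>1/2$, so

$$\theta(p+b/\phi)\le(p-2b)_+(p+2b)\le p^2.$$

Lemma 4.1 gives $\omega(A+H_T)\le2b$. Also, $d(A+H_T)<1/2$ by monotonicity. The strong Markov property and (4.6) now give

$$\mathbb E[\tau(A)]\le\mathbb E[T]+4\,\mathbb E[b]+4\kappa\le\omega+8\kappa.\qquad∎$$

**Theorem 4.6.** *If Assumptions 1–3 hold, then for every $M_0$, $W$, $\gamma^2$ and $\epsilon$,*

$$k_*\le\mathbb E[\tau]\le k_*+\Lambda(d_*).$$

*Proof.* The lower bound is Proposition 3.1. For the upper bound, define

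$$f(y)=\frac{K(y+1)}{h(y)}=\kappa_{y+1}\cdot\begin{cases}2+2/y,&0<y\le2,\\[2pt]1+2/(y-1),&y\ge2,\end{cases}$$

and

$$g(x)=\int_0^xf\big(\max\{y,\tfrac12\}\big)\,dy,\qquad V(A)=\omega(A)+g(d(A)).$$

The function $f$ is non-increasing by Lemma 2.1. Thus, if $d=d(A)\ge1/2$, then $g(d)-g(d')\ge f(d)(d-d')$. By Lemma 4.4,

$$V(A)-V(A+ZZ^T)\ge\frac{\omega\,\xi_1+K(d+1)\,\xi_2}{\omega+K(d+1)},\tag{4.7}$$

and the right side is a unit step.

Let $\nu=\inf\{k:d(A_k)<1/2\}$. Since $d=0$ whenever $\omega=0$, we have $\nu\le\tau$. By (4.7), $V(A_{k\wedge\nu})+k\wedge\nu$ is a non-negative supermartingale. Hence $\nu$ is almost surely finite, and

$$\mathbb E[\nu]+\mathbb E[\omega(A_\nu)]\le V(A_0)=k_*+g(d_*).$$

Applying Lemma 4.5 at time $\nu$,

$$\mathbb E[\tau]\le k_*+g(d_*)+8\kappa.\tag{4.8}$$

It remains to bound $g$. First, $g(2)\le(3+3+2\log4)\kappa\le9\kappa$. Second, for integers $r\ge3$,

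$$\int_{r-1}^rf(y)\,dy\le f(r-1)=\kappa_r+\frac{2\kappa_r}{r-2}\le\kappa_r+\frac{2\kappa_{r-2}}{r-2}.$$

Summing these bounds and using $\kappa_1=\kappa$,

$$g(x)\le8\kappa+\sum_{r=1}^{\lceil x\rceil}\Big(1+\frac2r\Big)\kappa_r=\Lambda(x)-8\kappa\qquad\text{for all }x>0.\tag{4.9}$$

Combining (4.8) and (4.9) proves the theorem. ∎

Substituting $\kappa_r\le\kappa$ and $\kappa_r\le L/r$ gives two simpler forms.

**Corollary 4.7.** *With $m=\lceil d_*\rceil\le n$,*

$$0\le\mathbb E[\tau]-k_*\le\min\big\{\kappa(m+2\log m+18),\ L(\log m+21)\big\}.$$

**Remark 4.** The leading term of $\Lambda(m)$ is $\Sigma=\sum_{r\le m}\kappa_r$, whatever the distribution. Indeed, $\kappa_r\ge\kappa/r$ for $r\ge1$ gives $\Sigma\ge\kappa\log m$. Also, $\sum_{r\le m}\kappa_r/r\le\kappa(1+\log j)+\Sigma/j$ for every positive integer $j$. Taking $j=\lceil\log m\rceil$ shows that $\Lambda(m)/\Sigma\to1$ as $m\to\infty$, uniformly over all designs.

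**Remark 5.** Suppose the tuning parameter varies within $[\delta^2,\Delta^2]$, possibly depending on the data, as in [14]. Then the stop time lies, path by path, between the stop times for the constant values $\delta^2$ and $\Delta^2$. Theorem 4.6 applies to both.

### 4.3. Tail of the Stop Time

The main result of this section, Theorem 4.8, states that the upper tail of $\tau$ beyond $k_*+\Lambda(d_*)$ is like that of a scalar renewal time. In particular, the dimension does not multiply the fluctuation.

**Theorem 4.8.** *If Assumptions 1–3 hold, then for every integer $k\ge k_*+\Lambda(d_*)$,*

$$\mathbb P[\tau>k]\le\exp\Big(-\frac{(k-k_*-\Lambda(d_*))^2}{8\kappa k}\Big).$$

*Proof.* Define an adapted sequence $\xi^{(j)}$ as follows. For $j\le\nu$, take the unit step in (4.7). For $\nu<j\le\tau$, take the unit step from the first part of Lemma 4.5, started at $A_\nu$. For $j>\tau$, take $\xi^{(j)}=1$. Each $\xi^{(j)}$ is a unit step conditionally on $\mathcal F_{j-1}$.

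On $\{\tau>k\}$, the steps with $j\le k\wedge\nu$ sum to at most $V(A_0)-V(A_{k\wedge\nu})$. If $\nu<k$, the steps with $\nu<j\le k$ sum to at most $\omega(A_\nu)+2\kappa$. By (4.9), on this event,

$$\sum_{j=1}^k\xi^{(j)}\le V(A_0)+2\kappa\le k_*+\Lambda(d_*)=:k_0.$$

For $\lambda\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ gives $\mathbb E[e^{-\lambda\xi^{(j)}}\mid\mathcal F_{j-1}]\le e^{-\lambda+2\kappa\lambda^2}$. By Markov's inequality,

$$\mathbb P[\tau>k]\le\exp\big(-\lambda(k-k_0)+2\kappa k\lambda^2\big).$$

Take $\lambda=(k-k_0)/(4\kappa k)$. ∎

For centered Gaussian covariates and $k>n+1$, the inverse Wishart formula reads $\mathbb E[(\sum_{j\le k}X_jX_j^T)^{-1}]=Q_*^{-1}/(k-n-1)$. For general designs the expectation can be infinite at every $k$ [11], but a version of the formula holds in probability.

**Corollary 4.9.** *Let $\alpha\in(0,1)$ and $W\succ0$, and suppose that*

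$$t:=k-\Lambda(n)-\sqrt{8\kappa k\log(1/\alpha)}>0.$$

*Each of the following holds with probability at least $1-\alpha$.*

1. *$\operatorname{tr}(WM_k)\le\operatorname{tr}(W\bar M(t))$.*
2. *The matrix $\sum_{j\le k}X_jX_j^T$ is invertible, and*
$$\operatorname{tr}\Big[W\Big(\sum_{j=1}^kX_jX_j^T\Big)^{-1}\Big]\le\frac{\operatorname{tr}(WQ_*^{-1})}t.$$
3. *If $M_0=I$, then*
$$\mathbb E\big[(\beta_k-\beta^*)^TQ_*(\beta_k-\beta^*)\mid\mathcal F_k\big]\le\frac{n(\sigma^2+\gamma^2\|\beta_0-\beta^*\|^2)}t.$$

*Proof.* For the first claim, apply Theorem 4.8 with $\epsilon=\operatorname{tr}(W\bar M(t))$, for which $k_*=t$.

For the second, apply the first with $\gamma=1$ and $M_0=\lambda^{-1}I$. The event

$$\operatorname{tr}\Big[W\Big(\lambda I+\sum_{j\le k}X_jX_j^T\Big)^{-1}\Big]\le\frac{\operatorname{tr}(WQ_*^{-1})}t$$

has probability at least $1-\alpha$. As $\lambda\downarrow0$, these events decrease to the one claimed.

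For the third, take $W=Q_*$ in the first claim. Then use (3.1), $M_k^2\preceq M_k$ and $\operatorname{tr}(Q_*\bar M(t))\le n\gamma^2/t$. ∎

The third claim is a finite sample form of the insensitivity to conditioning in [14, §4.2]. Here the sample size at which the bound takes effect is also free of $Q_*$.

### 4.4. Independent Components

The main result of this section, Theorem 4.11, states that in the standard model of random matrix theory the excess equals $d_*$, up to a logarithm.

**Assumption 4.** $X$ is an invertible linear image of a vector whose components are independent, with mean zero, variance one and eighth moments at most $\mu$.

In this section, $c$ denotes a positive constant that depends only on $\mu$ and may change from line to line. We need a converse to Lemma 4.4.

**Lemma 4.10.** *Suppose Assumption 4 holds and $d=d(A)\ge4$. With the notation of Lemma 4.4, let $\ell=\omega+d$ and $\ell'=\omega'+d'$. Then $\mathbb E[\ell-\ell']\le1+c/\ell$.*

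*Proof.* We use $a$, $J$, $w$ and $\tilde P$ from the proof of Lemma 4.4. Let $\tilde R=\tilde P/\omega$, $p=Z^T\rho Z$ and $q=Z^TRZ$. Since $A'+\omega'I=\tilde R^{-1}-a\omega I\succ0$,

$$(A'+\omega'I)^{-1}\succeq\tilde R+a\omega\tilde R^2.\tag{4.10}$$

We first bound $a$. Taking the trace of (4.10) against $B$ gives $a\omega\operatorname{tr}(B\tilde R^2)\le1-\operatorname{tr}(B\tilde R)$. By the Sherman–Morrison formula,

$$\frac{1-\operatorname{tr}(B\tilde R)}{\operatorname{tr}(BR^2)}=\frac p{1+q},\qquad\frac{\operatorname{tr}(B\tilde R^2)}{\operatorname{tr}(BR^2)}=\Big\|N-\frac{RZZ^TN}{1+q}\Big\|_F^2\ge1-\frac{2Z^T\rho RZ}{1+q}.$$

Therefore, with $C_1=P-P\rho-\rho P$,

$$a\,(\omega+Z^TC_1Z)\le p.\tag{4.11}$$

We next bound $d-d'$. The trace of (4.10) gives $d'\ge(1-a)(\operatorname{tr}\tilde P+a\operatorname{tr}\tilde P^2)$. Moreover, $w-\operatorname{tr}\tilde P^2=\operatorname{tr}[(P-\tilde P)(P+\tilde P)]\le2J\le2$. So $d'\ge(1-a)(d-J+a(w-2))$, and

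$$\ell-\ell'\le a(\ell-w+2)+J+a^2w.\tag{4.12}$$

We now take expectations. We have $\|C_1\|\le3$ and $\|C_1\|_F^2\le9w\le9\ell$. Also, $m:=\omega+\operatorname{tr}C_1$ lies in $[\ell-2,\ell]$, so $m\ge\ell/2$. Let $\zeta=(Z^TC_1Z-\operatorname{tr}C_1)/m$. By Lemma B.1 and Cauchy–Schwarz,

$$\mathbb E[\zeta^4]\le c/\ell^2,\qquad|\mathbb E[p\zeta]|\le c/\ell,\qquad\mathbb E[p\zeta^2]\le c/\ell.$$

On $\{\zeta\ge-1/2\}$, (4.11) gives

$$a\le\frac p{m(1+\zeta)}\le\frac pm\min\{2,\ 1-\zeta+2\zeta^2\}.$$

The complement has probability at most $c/\ell^2$, and there we use $a\le1$. Since $1-\zeta+2\zeta^2$ is positive everywhere,

$$\mathbb E[a]\le\frac1\ell+\frac c{\ell^2},\qquad\mathbb E[a^2]\le\frac c{\ell^2}.$$

By (4.5), the same argument applies to $J\le1$, with $P$ in place of $C_1$ and $P^2/w$ in place of $\rho$. It gives

$$\mathbb E[J]\le w\Big(\frac1\ell+\frac c{\ell^2}\Big)+\frac c{\ell^2}.$$

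Substitute these three bounds into (4.12) and use $w\le\ell$. ∎

**Theorem 4.11.** *If Assumptions 1 and 4 hold, then for every $n$, $Q_*$, $M_0$, $W$, $\gamma^2$ and $\epsilon$,*

$$\big|\mathbb E[\tau]-k_*-d_*\big|\le c\log(2+d_*),$$

*where $c$ depends only on $\mu$.*

*Proof.* By Lemma B.1, $\kappa_r\le1+c/r$. So Theorem 4.6 gives the upper bound.

For the lower bound, suppose $d=d(A)\ge4$. By concavity of the logarithm and Lemma 4.4,

$$\mathbb E\big[\log(1+d)-\log(1+d')\big]\ge\frac{d-1}{(d+1)(\omega+K(d+1))}\ge\frac1{c\,\ell}.$$

By Lemma 4.10, there is therefore a constant $c_1=c_1(\mu)$ for which

$$V^-(A)=\omega(A)+d(A)-c_1\log(1+d(A))$$

decreases by at most one per observation, in expectation, while $d\ge4$.

Let $\nu'=\inf\{k:d(A_k)<4\}\le\tau$. The process $V^-(A_k)$ is bounded and $\mathbb E[\nu']<\infty$. By optional stopping,

$$\mathbb E[\nu']\ge V^-(A_0)-\mathbb E[V^-(A_{\nu'})]\ge k_*+d_*-c_1\log(1+d_*)-\mathbb E[\omega(A_{\nu'})]-4.$$

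Proposition 3.1, applied from the state $A_{\nu'}$, gives $\mathbb E[\tau-\nu']\ge\mathbb E[\omega(A_{\nu'})]$. Add the two inequalities. ∎

**Remark 6.** For $W=Q_*$, the relation $k=k_*+d_*$ is the self-consistent approximation to the learning curve proposed by Sollich [15]. At a fixed sample size, the corresponding deterministic equivalents are proved with multiplicative errors in [5, 10]. Theorem 4.11 shows that this formula gives the expected stop time to within logarithmically many observations.

## 5. Comparison with Earlier Bounds

We know of no earlier bound on $\mathbb E[\tau]-k_*$ for $n>1$ that is uniform in $\epsilon$ and $Q_*$ under moment assumptions alone. We therefore compare at a fixed sample size. Say that a result has *loss* $D$ if it guarantees, with probability $1-\alpha$,

$$\operatorname{tr}\Big[W\Big(\sum_{j\le k}X_jX_j^T\Big)^{-1}\Big]\le\frac{\operatorname{tr}(WQ_*^{-1})}{k-D}.$$

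**Table 1.** Loss under four moments.

| Result | Loss $D$ |
|---|---|
| Oliveira [12] | $9\sqrt{\kappa k\,(n+2\log(2/\alpha))}$ |
| El Hanchi, Maddison and Erdogdu [6] | order $\sqrt{k\,(L\log(3n)+\kappa\log(1/\alpha))}$ |
| Corollary 4.9 | $\Lambda(n)+\sqrt{8\kappa k\log(1/\alpha)}$ |

In the first two rows, the dimensional part of the loss is the geometric mean of $k$ with $\kappa n$ or with $L\log n$. In the last row, it is essentially at most the smaller of $\kappa n$ and $L\log n$, and it does not grow with $k$.

Tropp's comparison theorem [17] captures more of the distribution than the first two rows. For Gaussian covariates, its loss is about $2\sqrt{kn}$, and it takes effect near $k=4n$. Corollary 4.9 takes effect at $k=n+\mathcal O(\sqrt n)$ for fixed $\alpha$. For $W=Q_*$, Mourtada [11] obtains a loss of order $n$ in expectation, with constants depending on a small-ball condition.

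The eigenvalue bounds have one advantage: they hold for all $W$ simultaneously, while ours holds for each fixed $W$. As §6.3 shows, that uniformity is incompatible with a bounded excess.

## 6. Examples

### 6.1. Categorical Covariates

The leading constant in Theorem 4.6 is attained at both extremes of the profile. Theorem 4.11 covers the flat profile, $\kappa_r\approx1$. The following design has the steepest possible profile, $\kappa_r=\kappa/r$.

Let $L\ge n$, and let $e_1,\ldots,e_n$ be the standard basis. Let $X=\sqrt L\,e_i$ with probability $1/L$ for each $i$, and let $X=0$ otherwise. Then $Q_*=I$ and $\kappa_r=L/r$ for $r\ge1$. Take $W=M_0=I$, $\epsilon=1/2$ and $\gamma^2=1/(2n)$, so that $k_*=(2n-1)\gamma^2<1$.

An unseen category contributes $1$ to $\operatorname{tr}M_k$, so kSGD cannot stop until it has seen all $n$ categories. This takes $L\sum_{r\le n}1/r$ observations on average. Together with Theorem 4.6,

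$$\sum_{r=1}^n\kappa_r-1\le\mathbb E[\tau]-k_*\le\sum_{r=1}^n\kappa_r+20L.$$

The ratio of the two sides tends to one as $n\to\infty$. In particular, the worst-case excess over all $n$-dimensional problems with a given value of $L$ is $L(\log n+\mathcal O(1))$.

### 6.2. Heavy-Tailed Covariates

Assumption 3 cannot be weakened.

**Proposition 6.1.** *If Assumptions 1 and 2 hold, $W\succ0$ and $\mathbb E\|X\|^4=\infty$, then $\mathbb E[\tau]-k_*\to\infty$ as $\epsilon\to0$.*

*Proof.* The density matrix $\rho_0=B/\operatorname{tr}B$ is positive definite and does not depend on $\epsilon$. By Cauchy–Schwarz,

$$(\operatorname{tr}B)^2\le\operatorname{tr}(BA_\tau)\operatorname{tr}(BA_\tau^{-1})\le\operatorname{tr}(BA_\tau).$$

Since $k_*<\operatorname{tr}B$, it follows that $\sum_{j\le\tau}Z_j^T\rho_0Z_j>k_*-\operatorname{tr}(\rho_0A_0)$. The summands have mean one and infinite variance, and $k_*\to\infty$ as $\epsilon\to0$. The claim follows from Lemma A.1. ∎

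### 6.3. Other Stop Conditions

A bounded excess fails for a stop condition based on the extreme eigenvalue. Let $X$ be standard Gaussian in $\mathbb R^2$. The first time at which $\lambda_{\min}(H_k)>t$ is at least $\max\{T_1,T_2\}$, where $T_i$ is the time at which the $i$th diagonal entry of $H_k$ first exceeds $t$. These two times are independent, each has mean at least $t$, and each satisfies a central limit theorem on the scale $\sqrt t$. By Fatou's lemma, for some $c>0$ and all large $t$,

$$\mathbb E[\max\{T_1,T_2\}]\ge t+\tfrac12\mathbb E|T_1-T_2|\ge t+c\sqrt t.$$

A bounded excess also fails for a sample size fixed in advance. Let $n=1$, let $X$ equal $0$ or $\sqrt2$ with equal probability, and take $W=M_0=1$ and $\gamma^2=\epsilon<1$. Then $\kappa=2$, $k_*<1$ and $\mathbb E[\tau]=2$. However, $\mathbb E[M_k]\ge2^{-k}$. So a deterministic sample size with $\mathbb E[M_k]\le\epsilon$ must be at least $\log_2(1/\epsilon)$.

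## 7. Conclusion

The stop condition of kSGD uses at most $\Lambda(d_*)$ more observations, on average, than the minimum needed by any stopping rule that meets the same tolerance. This excess is bounded uniformly in the tolerance and in the conditioning of the problem. The bound requires only four moments, and its leading constant is sharp for both categorical covariates and independent components.

We did not optimize the lower order terms. For $n=1$, Theorem 4.6 gives $19\kappa$, whereas Lorden's inequality gives $\kappa$. We do not know whether $\mathbb E[\tau]\le k_*+\sum_{r=1}^n\kappa_r$ always holds. That inequality would contain Lorden's bound and the coupon collector's formula exactly.

## Appendix A. Renewal Process

We use the following classical facts. The second is due to Lorden [9], and the others can be found in [7].

**Lemma A.1.**

1. *(Wald's identities.) Let $U_1,U_2,\ldots$ be identically distributed integrable random vectors, adapted to a filtration and each independent of the past. Let $T$ be an integrable stopping time. Then $\mathbb E[\sum_{j\le T}U_j]=\mathbb E[T]\,\mathbb E[U_1]$. If $U_1$ is centered and square integrable, then $\mathbb E\|\sum_{j\le T}U_j\|^2=\mathbb E[T]\,\mathbb E\|U_1\|^2$.*
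2. *Let $p_1,p_2,\ldots$ be independent, identically distributed and non-negative, with mean one. Let $T(t)=\inf\{k:p_1+\cdots+p_k>t\}$. Then $t\le\mathbb E[T(t)]\le t+\mathbb E[p_1^2]$ for all $t\ge0$.*
3. *In the same setting, if $\mathbb E[p_1^2]=\infty$, then $\mathbb E[T(t)]-t\to\infty$ as $t\to\infty$.*

For the third statement, note that $\mathbb E[T(t)]-t$ is the expected overshoot. By the renewal theorem, the overshoot converges in law, along the lattice in the arithmetic case, to a distribution with infinite mean. Fatou's lemma then applies, and monotonicity of $T(t)$ handles values of $t$ between lattice points.

## Appendix B. Some Properties of Quadratic Forms

**Lemma B.1.** *Under Assumption 4, there is a constant $c=c(\mu)$ such that, for every symmetric $C$ and every density matrix $\rho$,*

$$|\operatorname{Cov}(Z^T\rho Z,Z^TCZ)|\le c\|C\|,\qquad\mathbb E[(Z^TCZ-\operatorname{tr}C)^4]\le c\|C\|_F^4.$$

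*In particular, $K(r)\le r+c$.*

*Proof.* The vector $Z$ is an orthogonal image of the vector with independent components, and the claims are orthogonally invariant. So we may assume that the components $z_i$ of $Z$ are independent. Direct expansion gives

$$\operatorname{Cov}(Z^T\rho Z,Z^TCZ)=2\operatorname{tr}(\rho C)+\sum_i(\mathbb E[z_i^4]-3)\rho_{ii}C_{ii}.$$

This proves the first bound, and hence the bound on $K$. Lemma B.26 of [3], with exponent four, states that

$$\mathbb E[(Z^TCZ-\operatorname{tr}C)^4]\le c_0\big[(\nu_4\operatorname{tr}C^2)^2+\nu_8\operatorname{tr}C^4\big],$$

where $\nu_j=\max_i\mathbb E|z_i|^j$ and $c_0$ is an absolute constant. Since $\operatorname{tr}C^4\le\|C\|_F^4$, the second bound follows. ∎
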